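\documentclass[aps,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gm}{\mathbin{\#}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{R\'enyi Entanglement Across Crossing Cuts:\\Separation and Polygon Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $I$ and $J_1,\ldots,J_m$ be cuts of a finite-dimensional pure multipartite state, such that each party in $I$ is separated from each party outside $I$ by some $J_l$. The cuts may cross in any way. We prove that the R\'enyi entanglement entropy of order $\alpha$ across $I$ is at most the sum of the entropies of orders $\beta_l$ across the $J_l$, for orders in $[0,1)$ with $\alpha/(1-\alpha)\geq\sum_l\beta_l/(1-\beta_l)$ and $\max_l\beta_l\geq2/3$. For every minimal separating family, the unit coefficients and the condition on $\alpha$ are both optimal. It follows that the entropy of order $2/3$ across $I$ is at most the logarithm of the product of the Schmidt ranks across the $J_l$. Hence $\lceil\log_2n\rceil$ fixed Schmidt ranks of an $n$-partite state bound the bond dimension of its matrix product approximations in every ordering of the parties. When $I$ is the symmetric difference of the $J_l$, the threshold $2/3$ can be dropped, which gives R\'enyi forms of the parity-hypergraph polygon inequalities. We also show that partial transposition changes the Schatten $p$-norm of a matrix of operator Schmidt rank $r$ by a factor of at most $r^{|1/2-1/p|}$, for $0<p\leq\infty$.
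\end{abstract}
\maketitle

\section{Introduction}

The entanglement of a pure state across one bipartition is limited by its entanglement across others. The basic example is the polygon inequality, which bounds the entanglement of one party by the sum over the remaining parties \cite{HSS03,QAE18}. Gharahi \cite{Gha26} recently extended it to overlapping subsystems. For the von Neumann entanglement entropy $\E_1$, the triangle inequality
\begin{equation}\label{intro:triangle}
\E_1(I\triangle J)\leq\E_1(I)+\E_1(J)
\end{equation}
gives a polygon inequality for every hypergraph whose vertex degrees have the same parity. The same work identifies separation as the underlying condition. Say that $J_1,\ldots,J_m$ \emph{separate} $I$ if each pair of parties split by $I$ is split by some $J_l$. When $I$ has at most two parties, Ref.~\cite{Gha26} shows that $\E_1(I)\leq\sum_l\E_1(J_l)$ holds for all pure states exactly under this condition. It then asks which of its inequalities survive for other entanglement measures, and what they imply for approximate tensor-network representations.

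Both questions lead to the R\'enyi entropies $\E_\alpha$ of order $\alpha<1$. These control the tail of the Schmidt spectrum, and hence the cost of matrix product approximation \cite{VC06}. At a single order $\alpha\in(0,1)$, however, they obey no linear inequalities beyond nonnegativity and complementarity \cite{LMW13}. One must therefore compare different orders. Weak subadditivity \cite{vDH02} and the R\'enyi chain rules \cite{Dup15} do this for disjoint or nested subsystems.

For crossing cuts, the closest earlier results concern the orders zero and one. At order zero, Eq.~\eqref{intro:triangle} becomes a Schmidt rank inequality, conjectured by Cadney, Huber, Linden, and Winter \cite{CHLW14} and proved by Song, Chen, Sun, and Hu \cite{SCSH23}. Cohen \cite{Coh26} has since found all homogeneous linear inequalities among the logarithms of five-party Schmidt ranks. At order one, Razborov's theorem on submodular complexity measures \cite{Raz92} gives $\E_1(I)\leq O(m)\max_l\E_1(J_l)$ for any separating family. That argument needs submodularity, which fails at every other order.

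Our main result treats any separating family and any number of parties. Put $u(\alpha)\coloneqq\alpha/(1-\alpha)$. For orders in $[0,1)$ with $\max_l\beta_l\geq2/3$, the R\'enyi Separation Entanglement Inequality (RSEI) reads
\begin{equation}\label{intro:RSEI}
\E_\alpha(I)\leq\sum_{l=1}^m\E_{\beta_l}(J_l)
\qquad\text{whenever}\qquad
u(\alpha)\geq\sum_{l=1}^m u(\beta_l).
\end{equation}
There is no additive term and no dependence on the local dimensions. If the family is minimal, no coefficient can be lowered. Moreover, when $u(\alpha)<\sum_lu(\beta_l)$, the left-hand side can diverge while the right-hand side stays bounded. For minimal families with $\max_l\beta_l\geq2/3$, this determines exactly which orders $\alpha<1$ are admissible.

A consequence for the Schmidt ranks $r_{J_l}$ is
\begin{equation}\label{intro:rank}
\E_{2/3}(I)\leq\log_2\prod_{l=1}^m r_{J_l}.
\end{equation}
Thus all but a weight $\delta$ of the Schmidt spectrum across $I$ lies in its largest $\lceil\delta^{-2}\prod_lr_{J_l}\rceil$ values. In this approximate sense, the product bound of Refs.~\cite{CHLW14,SCSH23} extends from the symmetric difference of two cuts to every Boolean combination of any number of cuts. For the symmetric difference itself, we prove Eq.~\eqref{intro:RSEI} without the threshold $2/3$, together with a version for orders above one. This yields R\'enyi polygon inequalities for parity hypergraphs and a bound on Schatten norms under partial transposition.

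Iterating a two-cut inequality does not give the RSEI. It charges $J_l$ once for each occurrence in a formula for $I$, and most Boolean functions of $m$ variables require formulas of exponential length. Reweighting the Schmidt coefficients across $I$ and then applying a von Neumann inequality also fails, because the reweighting can increase the entanglement across a crossing cut. We instead work with entropy observables on many copies of the state. Each ordering of the parties gives a commuting family of such observables. We sort the parties by one cut at a time, in both directions, and combine the two outcomes by the operator geometric mean. Each sorting step costs the entropy of one cut. After the last step, the resulting positive operator equals its own inverse and is therefore the identity.

Several ingredients come from earlier work. The observables are those of spectrum estimation \cite{KW01}. Christandl, \c{S}ahino\u{g}lu, and Walter \cite{CSW18} related their overlaps to strong subadditivity (SSA), and Lin, Kim, and Hsieh \cite{LKH23} proved a related single-copy operator inequality. Bug\'ar and Vrana \cite{BV22} used geometric means of these observables to construct entanglement measures. The exchange of adjacent parties follows Edmonds's greedy argument for submodular functions \cite{Edm70}.

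Section~\ref{sec:prelim} introduces the notation and the observables. Section~\ref{sec:ineq} proves the triangle, polygon, and separation inequalities. Section~\ref{sec:apps} establishes optimality and gives the applications, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{R\'enyi Entanglement Entropy}

Let $|\psi\rangle\in\bigotimes_{j=1}^n\Hs_j$ be a unit vector, with each $\Hs_j$ finite dimensional. A cut is a subset $I\subseteq[n]\coloneqq\{1,\ldots,n\}$. Its complement is $\bar I$, its Hilbert space is $\Hs_I$, and its reduced state is $\varrho_I$. With logarithms in base two, define
\begin{equation}
\E_\alpha(I)\coloneqq\frac{1}{1-\alpha}\log\Tr\varrho_I^\alpha=\E_\alpha(\bar I).
\end{equation}
The values at $\alpha=0,1,\infty$ are limits. In particular, $\E_0(I)=\log r_I$, where $r_I$ is the Schmidt rank. For a fixed state, $\E_\alpha(I)$ is continuous and nonincreasing in $\alpha\in[0,\infty]$. The function $u(\alpha)=\alpha/(1-\alpha)$ maps $[0,1)$ increasingly onto $[0,\infty)$, and $(1,\infty]$ increasingly onto $(-\infty,-1]$. Note that $u(2/3)=2$.

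\subsection{Separating Families}

A cut \emph{splits} two parties if it contains exactly one of them. The \emph{cells} of a family $J_1,\ldots,J_m$ are the classes of parties that no $J_l$ splits. The family separates $I$ precisely when $I$ is a union of cells, that is, a Boolean combination of the $J_l$. It is \emph{minimal} for $I$ if it separates $I$ and no proper subfamily does.

\subsection{Entropy Observables}

Fix $|\psi\rangle$, and put $|\Psi\rangle\coloneqq|\psi\rangle^{\otimes N}$. Throughout, $c\geq1$ denotes a quantity bounded by a polynomial in $N$, whose value may change from line to line. This polynomial, and the constants in $O(\log N)$, may depend on the local dimensions, the cuts, and the orders. They do not depend on representation labels.

For $g$ in the symmetric group $S_N$, let $R_X(g)$ permute the $N$ copies of the parties in $X$. For an irreducible representation $\lambda$ of dimension $d_\lambda$ and character $\chi_\lambda$, set
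\begin{equation}
P_{X,\lambda}\coloneqq\frac{d_\lambda}{N!}\sum_{g\in S_N}\chi_\lambda(g)R_X(g),
\qquad
K_X\coloneqq\sum_\lambda(\log d_\lambda)P_{X,\lambda}.
\end{equation}
The $P_{X,\lambda}$ are the isotypic projectors, and they sum to the identity. By Schur--Weyl duality, at most $c$ irreducible representations occur in $\Hs_X^{\otimes N}$, each with multiplicity at most $c$; see, for example, Ref.~\cite{CSW18}. Hence $P_{X,\lambda}$ has rank at most $c\,d_\lambda$ on $\Hs_X^{\otimes N}$.

If $X\subseteq Y$, then $P_{X,\lambda}$ commutes with every $R_Y(g)$, because $\chi_\lambda$ is a class function. Projectors belonging to nested or disjoint subsets therefore commute. All of them preserve the symmetric subspace $\V$, which consists of the vectors fixed by every $R_{[n]}(g)$ and contains $|\Psi\rangle$. For vectors in $\V$, the operators $R_X(g)$ and $R_{\bar X}(g^{-1})$ have the same action. Since $\chi_\lambda(g^{-1})=\chi_\lambda(g)$,
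\begin{equation}\label{complement}
K_X=K_{\bar X},\qquad K_\emptyset=K_{[n]}=0\qquad\text{on }\V.
\end{equation}

For Hermitian $H$ and real $t\neq0$, define
\begin{equation}
\M_t(H)\coloneqq t\log\langle\Psi|2^{H/t}|\Psi\rangle .
\end{equation}
If $H$ and $H'$ commute, H\"older's inequality for their joint distribution gives
\begin{equation}\label{holder}
\M_{t+t'}(H+H')\leq\M_t(H)+\M_{t'}(H'),\qquad t,t'>0.
\end{equation}
Suppose that $H=\sum_ih_i\Pi_i$, with at most $c$ orthogonal projectors summing to the identity, and let $p_i=\|\Pi_i\Psi\|^2$. Comparing $\sum_ip_i2^{h_i/t}$ with its largest term gives
\begin{equation}\label{laplace}
\M_t(H)=O(\log N)+
\begin{cases}
\max_i\,(h_i+t\log p_i), & t>0,\\
\min_i\,(h_i+t\log p_i), & t<0,
\end{cases}
\end{equation}
where only indices with $p_i>0$ are included.

\begin{lemma}[Entropy from Many Copies]\label{lem:replica}
For $\alpha\in(0,1)\cup(1,\infty)$ and $X\subseteq[n]$,
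\begin{equation}
\M_{u(\alpha)}(K_X)=N\E_\alpha(X)+O(\log N).
\end{equation}
\end{lemma}
\begin{proof}
This is standard. Put $p_\lambda=\|P_{X,\lambda}\Psi\|^2$. By Schur's lemma, $\varrho_X^{\otimes N}=\bigoplus_\lambda p_\lambda\,\tau_\lambda\otimes\one/d_\lambda$, where each $\tau_\lambda$ is a state on a space of dimension at most $c$. Up to polynomial factors in $N$, the number $(\Tr\varrho_X^\alpha)^N$ therefore equals
\begin{equation*}
\max_\lambda p_\lambda^\alpha d_\lambda^{1-\alpha}
=\Bigl(\max_\lambda p_\lambda d_\lambda^{1/u(\alpha)}\Bigr)^{\alpha}.
\end{equation*}
The same is true of $\langle\Psi|2^{K_X/u(\alpha)}|\Psi\rangle^\alpha$. Take logarithms and divide by $1-\alpha$.
\end{proof}

\subsection{Operator Geometric Means}\label{subsec:means}

The geometric mean of positive definite operators is
\begin{equation}
F\gm G\coloneqq F^{1/2}\bigl(F^{-1/2}GF^{-1/2}\bigr)^{1/2}F^{1/2}.
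\end{equation}
We use the following standard properties \cite[Chap.~4]{Bha07}. The mean is symmetric, and it is monotone in each argument. For positive definite $\Delta$,
\begin{equation}\label{mean-rules}
(\Delta F\Delta)\gm(\Delta G\Delta)=\Delta(F\gm G)\Delta,
\qquad
F^{-1}\gm G^{-1}=(F\gm G)^{-1}.
\end{equation}
It equals $(FG)^{1/2}$ when $F$ and $G$ commute, and it commutes with any operator that commutes with both. We also use the L\"owner--Heinz theorem: $F\leq G$ implies $F^s\leq G^s$ for $0\leq s\leq1$, and $F^s\geq G^s$ for $-1\leq s\leq0$.

For a family indexed by sign sequences $\sigma\in\{+,-\}^l$, define the iterated mean by $\G_0(F)\coloneqq F$ and
\begin{equation}\label{iterated}
\G_l\bigl((F_\sigma)_{\sigma\in\{+,-\}^l}\bigr)\coloneqq
\G_{l-1}\bigl((F_{\sigma+}\gm F_{\sigma-})_{\sigma\in\{+,-\}^{l-1}}\bigr).
\end{equation}
By induction, $\G_l$ is monotone, obeys both rules in Eq.~\eqref{mean-rules}, and commutes with any operator that commutes with all its arguments. The symmetry of $\#$ gives, again by induction,
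\begin{equation}\label{sign-symmetry}
\G_l\bigl((F_{-\sigma})_\sigma\bigr)=\G_l\bigl((F_\sigma)_\sigma\bigr).
\end{equation}

\section{Entanglement Inequalities}\label{sec:ineq}

\subsection{Triangle and Polygon Inequalities}

We begin with a bound on the overlap between the projectors of two crossing cuts. It is a form of the recoupling estimate of Ref.~\cite{CSW18}, and we include a direct proof.

\begin{lemma}[Exponential Strong Subadditivity]\label{lem:overlap}
Let $X,Y\subseteq[n]$, $A=X\setminus Y$, and $B=Y\setminus X$. For all labels $\lambda,\mu,a,b$,
\begin{equation}\label{overlap}
\|P_{X,\lambda}P_{Y,\mu}P_{A,a}P_{B,b}\|^2
\leq\min\Bigl\{1,\;c\,\frac{d_\lambda d_\mu}{d_ad_b}\Bigr\}.
\end{equation}
Consequently, for $0\leq s\leq1$,
\begin{equation}\label{exp-SSA}
2^{s(K_{X\cap Y}+K_{X\cup Y}-K_Y)}\leq c\,2^{sK_X}\qquad\text{on }\V.
\end{equation}
\end{lemma}
\begin{proof}
Put $C=X\cap Y$. The product in Eq.~\eqref{overlap} equals $PP'$, where $P=P_{X,\lambda}P_{A,a}$ is a projector on the copies of $A\cup C$, and $P'=P_{Y,\mu}P_{B,b}$ is a projector on the copies of $B\cup C$. Its norm is at most one.

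Write $P=VV^\dagger$ and $P'=UU^\dagger$, with isometries $V=\sum_kV_k\otimes|k\rangle$ and $U=\sum_kU_k\otimes|k\rangle$. Here $|k\rangle$ runs over an orthonormal basis of $\Hs_C^{\otimes N}$. Then
\begin{equation*}
\|PP'\|^2=\Bigl\|\sum_k(\one\otimes U_k)(V_k^\dagger\otimes\one)\Bigr\|^2
\leq\Bigl\|\sum_kU_kU_k^\dagger\Bigr\|\,\Bigl\|\sum_kV_kV_k^\dagger\Bigr\|
=\|\Tr_CP'\|\,\|\Tr_CP\|,
\end{equation*}
because the sum is the product of a block row and a block column. The positive operator $\Tr_CP$ has trace at most $c\,d_\lambda$. It commutes with every $R_A(g)$ and is supported on the isotypic component $a$. Each of its nonzero eigenvalues therefore has multiplicity at least $d_a$, so $\|\Tr_CP\|\leq c\,d_\lambda/d_a$. Likewise $\|\Tr_CP'\|\leq c\,d_\mu/d_b$. This proves Eq.~\eqref{overlap}.

Next, expand
\begin{equation*}
2^{-sK_X/2}\,2^{s(K_A+K_B-K_Y)/2}
=\sum_{\lambda,\mu,a,b}\Bigl(\frac{d_ad_b}{d_\lambda d_\mu}\Bigr)^{s/2}P_{X,\lambda}P_{Y,\mu}P_{A,a}P_{B,b}.
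\end{equation*}
There are at most $c$ nonzero terms. Each has norm at most $c$, since $z^s\min\{1,c/z\}\leq c$ for all $z>0$. The left-hand side thus has norm at most $c$, which gives
\begin{equation*}
2^{s(K_{X\setminus Y}+K_{Y\setminus X}-K_Y)}\leq c\,2^{sK_X}.
\end{equation*}
Replace $Y$ by $\bar Y$, restrict to $\V$, and use Eq.~\eqref{complement} to obtain Eq.~\eqref{exp-SSA}.
\end{proof}

For two cuts, it suffices to fix the labels of the two set differences. This plays the role of the local filters in Refs.~\cite{CHLW14,Coh26}.

\begin{theorem}[R\'enyi Symmetric-Difference Triangle Inequality]\label{thm:triangle}
Let $|\psi\rangle$ be a pure $n$-partite state, and let $I,J\subseteq[n]$. Let $\gamma\in[0,1)$, and let $\alpha,\beta$ lie both in $[0,1)$ or both in $(1,\infty]$. If $u(\alpha)\geq u(\beta)+u(\gamma)$, then
\begin{equation}\label{triangle}
\E_\alpha(I\triangle J)\leq\E_\beta(I)+\E_\gamma(J).
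\end{equation}
In particular, for every $\alpha\in[0,\infty]$,
\begin{equation}\label{lipschitz}
\bigl|\E_\alpha(I\triangle J)-\E_\alpha(I)\bigr|\leq\log r_J.
\end{equation}
\end{theorem}
\begin{proof}
Put $t=u(\beta)$ and $t'=u(\gamma)$. By monotonicity and continuity in the orders, we may assume that $u(\alpha)=t+t'$ and that no order equals $0$ or $\infty$. Let $A=I\setminus J$ and $B=J\setminus I$, and abbreviate
\begin{equation*}
\Pi_{ab}=P_{A,a}P_{B,b},\qquad
p_{ab}=\|\Pi_{ab}\Psi\|^2,\qquad
p_\lambda=\|P_{I,\lambda}\Psi\|^2,\qquad
q_\mu=\|P_{J,\mu}\Psi\|^2.
\end{equation*}
An irreducible constituent of $a\otimes b$ has dimension at most $d_ad_b$. Hence $K_{I\triangle J}\leq K_A+K_B$, and these operators commute. By Lemma~\ref{lem:replica}, it is enough to prove
\begin{equation}\label{triangle-goal}
\M_{t+t'}(K_A+K_B)\leq\M_t(K_I)+\M_{t'}(K_J)+O(\log N).
\end{equation}

Suppose first that $\alpha,\beta<1$. Fix $a,b$ with $p_{ab}>0$. In the expansion
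\begin{equation*}
p_{ab}=\sum_{\lambda,\mu}\langle\Psi|\Pi_{ab}P_{I,\lambda}P_{J,\mu}\Pi_{ab}|\Psi\rangle,
\end{equation*}
some term has modulus at least $p_{ab}/c$. Since $\Pi_{ab}$ commutes with both middle projectors, that modulus is bounded by each of
\begin{equation*}
\sqrt{p_\lambda p_{ab}},\qquad\sqrt{q_\mu p_{ab}},\qquad
p_{ab}\,\|P_{I,\lambda}P_{J,\mu}\Pi_{ab}\|.
\end{equation*}
Thus $p_{ab}\leq c\,p_\lambda$ and $p_{ab}\leq c\,q_\mu$, while Eq.~\eqref{overlap} gives $d_ad_b\leq c\,d_\lambda d_\mu$. It follows that
\begin{equation}\label{labels}
\log(d_ad_b)+(t+t')\log p_{ab}
\leq(\log d_\lambda+t\log p_\lambda)+(\log d_\mu+t'\log q_\mu)+O(\log N).
\end{equation}
Maximizing over $a,b$ and using Eq.~\eqref{laplace} proves Eq.~\eqref{triangle-goal}.

Now let $\alpha,\beta>1$, so that $t<t+t'<-1$. Choose $\lambda$ minimizing $\log d_\lambda+t\log p_\lambda$. Some term of
\begin{equation*}
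P_{I,\lambda}\Psi=\sum_{\mu,a,b}P_{I,\lambda}P_{J,\mu}\Pi_{ab}\Psi
\end{equation*}
has squared norm at least $p_\lambda/c$. For this term, put $q=\|P_{J,\mu}\Pi_{ab}\Psi\|^2$ and $\eta=\|P_{I,\lambda}P_{J,\mu}\Pi_{ab}\|^2\leq1$. Then
\begin{equation*}
p_\lambda\leq c\,\eta q,\qquad
q\leq\min\{p_{ab},q_\mu\},\qquad
d_ad_b\leq c\,d_\lambda d_\mu/\eta.
\end{equation*}
Since $-\log\eta\leq t\log\eta$, the left-hand side of Eq.~\eqref{labels} is at most
\begin{equation*}
\log(d_\lambda d_\mu)+t\log(\eta q)+t'\log q+O(\log N).
\end{equation*}
Hence Eq.~\eqref{labels} holds for these labels, and Eq.~\eqref{laplace} again gives Eq.~\eqref{triangle-goal}.

For Eq.~\eqref{lipschitz}, take $\beta=\alpha$ and $\gamma=0$, and apply Eq.~\eqref{triangle} to the pairs $(I,J)$ and $(I\triangle J,J)$. The case $\alpha=1$ follows by continuity.
\end{proof}

When all three orders vanish, Eq.~\eqref{triangle} is the rank inequality of Ref.~\cite{SCSH23}. When they tend to one, it becomes Eq.~\eqref{intro:triangle}. The parity argument of Ref.~\cite{Gha26} now applies at the orders in between.

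\begin{corollary}[R\'enyi Parity-Hypergraph Polygon Inequality]\label{cor:parity}
Suppose that $I\triangle J_1\triangle\cdots\triangle J_m\in\{\emptyset,[n]\}$. For orders in $[0,1)$ with $u(\alpha)\geq\sum_lu(\beta_l)$, every pure state satisfies
\begin{equation}
\E_\alpha(I)\leq\sum_{l=1}^m\E_{\beta_l}(J_l).
\end{equation}
\end{corollary}
\begin{proof}
The set $J_1\triangle\cdots\triangle J_m$ is $I$ or $\bar I$. Apply Theorem~\ref{thm:triangle} repeatedly, adding the values of $u$ at each step, and use monotonicity in $\alpha$.
\end{proof}

\subsection{Chain Observables and Sorting Inequalities}

In the rest of this section, all many-copy operators are restricted to $\V$. Let $\pi=(v_1,\ldots,v_n)$ be an ordering of the parties, with prefixes $C_i=\{v_1,\ldots,v_i\}$. For $\theta\in\mathbb{R}^n$, define
\begin{equation}
H_\pi(\theta)\coloneqq\sum_{i=1}^n\theta_{v_i}\bigl(K_{C_i}-K_{C_{i-1}}\bigr).
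\end{equation}
For fixed $\pi$, these operators commute with one another and depend linearly on $\theta$.

\begin{lemma}[Exchange Inequality]\label{lem:exchange}
Suppose that $v$ immediately precedes $w$ in $\pi$, and let $\pi'$ be obtained by exchanging them. If $0\leq\theta_w-\theta_v\leq1$, then
\begin{equation}
2^{H_\pi(\theta)}\leq c\,2^{H_{\pi'}(\theta)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $C$ be the set of parties before $v$ in $\pi$. Put $X=C\cup\{w\}$, $Y=C\cup\{v\}$, and $s=\theta_w-\theta_v$. The parties $v,w$ contribute
\begin{equation*}
\theta_v(K_Y-K_C)+\theta_w(K_{X\cup Y}-K_Y)
\qquad\text{and}\qquad
\theta_w(K_X-K_C)+\theta_v(K_{X\cup Y}-K_X)
\end{equation*}
to $H_\pi(\theta)$ and $H_{\pi'}(\theta)$, respectively. All other contributions agree. Hence
\begin{equation*}
H_\pi(\theta)=H_0+s(K_{X\cap Y}+K_{X\cup Y}-K_Y),
\qquad
H_{\pi'}(\theta)=H_0+sK_X,
\end{equation*}
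where $H_0$ involves only prefixes common to both orderings. Thus $H_0$ commutes with every other term displayed. Multiply Eq.~\eqref{exp-SSA} on the left and on the right by $2^{H_0/2}$.
\end{proof}

Fix the distinguished cut $I$, let $1_I$ be its indicator vector, and set
\begin{equation}
T_\pi\coloneqq2^{H_\pi(1_I)/2}.
\end{equation}
Given a cut $J$, let $\pi^+$ be the ordering that lists $J$ before $\bar J$, and let $\pi^-$ list $\bar J$ before $J$. Both keep the order of $\pi$ within $J$ and within $\bar J$. We call them the two \emph{sortings} of $\pi$ by $J$.

\begin{lemma}[Sorting Inequality]\label{lem:sort}
The operator $\Delta\coloneqq2^{K_J/4}$ commutes with $T_{\pi^+}$ and $T_{\pi^-}$, and
\begin{equation}\label{sort}
T_\pi\leq c\,\Delta\,(T_{\pi^+}\gm T_{\pi^-})\,\Delta.
\end{equation}
\end{lemma}
\begin{proof}
The set $J$ is a prefix of $\pi^+$, and $\bar J$ is a prefix of $\pi^-$. Together with Eq.~\eqref{complement}, this gives the commutation claim. By telescoping, it also gives
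\begin{equation*}
H_{\pi^+}(1_J)=K_J,\qquad H_{\pi^-}(1_J)=K_{[n]}-K_{\bar J}=-K_J.
\end{equation*}

Put $\theta^\pm=(1_I\pm1_J)/2$. We reach $\pi^+$ from $\pi$ by at most $n^2$ adjacent exchanges, each moving a party $w\in J$ ahead of a party $v\notin J$. We reach $\pi^-$ in the same way, with $w\notin J$ and $v\in J$. In either case, with the corresponding sign,
\begin{equation*}
\theta^\pm_w-\theta^\pm_v=\tfrac12\bigl(1+1_I(w)-1_I(v)\bigr)\in[0,1].
\end{equation*}
Lemma~\ref{lem:exchange} therefore yields the two inequalities
\begin{equation*}
2^{H_\pi(\theta^\pm)}\leq c\,2^{H_{\pi^\pm}(\theta^\pm)}=c\,\Delta\,T_{\pi^\pm}\Delta.
\end{equation*}
Their left-hand sides commute and have geometric mean $T_\pi$. Monotonicity of the mean and Eq.~\eqref{mean-rules} give Eq.~\eqref{sort}.
\end{proof}

\subsection{Separation Inequalities}

We now sort by all the cuts of a separating family. This connects $K_I$ to zero through a sequence of observables, each of which commutes with the cut used at its step.

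\begin{proposition}\label{prop:chain}
If $J_1,\ldots,J_m$ separate $I$, there are Hermitian operators $L_0,\ldots,L_m$ on $\V$ with $L_0=K_I$ and $L_m=0$ such that, for $1\leq l\leq m$,
\begin{equation}\label{chain}
[L_l,K_{J_l}]=0,\qquad
2^{L_{l-1}/2}\leq c\,2^{(L_l+K_{J_l})/2}.
\end{equation}
\end{proposition}
\begin{proof}
Start from an ordering $\pi$ that lists $I$ first, so that $T_\pi=2^{K_I/2}$. For $\sigma\in\{+,-\}^l$, let $\pi_\sigma$ be obtained by sorting $\pi$ successively by $J_1,\ldots,J_l$, with signs $\sigma_1,\ldots,\sigma_l$. Define
\begin{equation*}
Z_l\coloneqq\G_l\bigl((T_{\pi_\sigma})_{\sigma\in\{+,-\}^l}\bigr),
\qquad L_l\coloneqq2\log Z_l.
\end{equation*}
Then $L_0=K_I$.

Let $\Delta_l=2^{K_{J_l}/4}$. By Lemma~\ref{lem:sort}, $\Delta_l$ commutes with $T_{\pi_\sigma}$ for every $\sigma\in\{+,-\}^l$, and hence with $Z_l$. For each $\sigma\in\{+,-\}^{l-1}$, the same lemma gives
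\begin{equation*}
T_{\pi_\sigma}\leq c\,\Delta_l\,(T_{\pi_{\sigma+}}\gm T_{\pi_{\sigma-}})\,\Delta_l.
\end{equation*}
Apply $\G_{l-1}$ to both sides. Equations~\eqref{mean-rules} and~\eqref{iterated} give $Z_{l-1}\leq c\,\Delta_lZ_l\Delta_l$, which proves Eq.~\eqref{chain}.

It remains to show that $Z_m=\one$. Fix $\sigma\in\{+,-\}^m$. The relative position in $\pi_\sigma$ of two parties from different cells is decided by the last cut that splits them, together with its sign. Consequently, each cell is an interval of $\pi_\sigma$, and $\pi_{-\sigma}$ lists the cells in the opposite order.

For a cell $Q$, let $Q^<$ and $Q^>$ be the sets of parties before and after it in $\pi_\sigma$. Since $I$ is a union of cells, telescoping within each cell gives
\begin{equation*}
H_{\pi_\sigma}(1_I)=\sum_{Q\subseteq I}\bigl(K_{Q^<\cup Q}-K_{Q^<}\bigr),
\qquad
H_{\pi_{-\sigma}}(1_I)=\sum_{Q\subseteq I}\bigl(K_{Q^>\cup Q}-K_{Q^>}\bigr).
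\end{equation*}
By Eq.~\eqref{complement}, $K_{Q^>\cup Q}=K_{Q^<}$ and $K_{Q^>}=K_{Q^<\cup Q}$. The two sums are thus negatives of each other, so $T_{\pi_{-\sigma}}=T_{\pi_\sigma}^{-1}$. Equations~\eqref{sign-symmetry} and~\eqref{mean-rules} now give
\begin{equation*}
Z_m=\G_m\bigl((T_{\pi_{-\sigma}})_\sigma\bigr)
=\G_m\bigl((T_{\pi_\sigma}^{-1})_\sigma\bigr)=Z_m^{-1}.
\end{equation*}
Since $Z_m$ is positive definite, it is the identity.
\end{proof}

\begin{theorem}[R\'enyi Separation Entanglement Inequality]\label{thm:RSEI}
Let $|\psi\rangle$ be a pure $n$-partite state with arbitrary finite local dimensions, and let $J_1,\ldots,J_m$ separate $I$. Let $\alpha,\beta_1,\ldots,\beta_m\in[0,1)$ satisfy
\begin{equation}\label{orders}
\frac{\alpha}{1-\alpha}\geq\sum_{l=1}^m\frac{\beta_l}{1-\beta_l},
\qquad
\max_l\beta_l\geq\frac23.
\end{equation}
Then
\begin{equation}\label{RSEI}
\E_\alpha(I)\leq\sum_{l=1}^m\E_{\beta_l}(J_l).
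\end{equation}
\end{theorem}
\begin{proof}
Relabel the cuts so that $\beta_m\geq2/3$, and put $u_l=u(\beta_l)$. By monotonicity and continuity, we may assume that $u(\alpha)=\sum_lu_l$ and that every $u_l$ is positive. For $0\leq l<m$, set $t_l=u_{l+1}+\cdots+u_m$. Then $t_0=u(\alpha)$, and every $t_l$ is at least $u_m\geq2$.

Raise the inequality in Eq.~\eqref{chain} to the power $2/t_{l-1}\in(0,1]$, using the L\"owner--Heinz theorem, and take the expectation in $|\Psi\rangle$. This gives
\begin{equation}\label{step}
\M_{t_{l-1}}(L_{l-1})\leq\M_{t_{l-1}}(L_l+K_{J_l})+O(\log N).
\end{equation}
For $l<m$, we have $t_{l-1}=t_l+u_l$. Since $L_l$ and $K_{J_l}$ commute, Eq.~\eqref{holder} gives
\begin{equation}\label{split}
\M_{t_{l-1}}(L_l+K_{J_l})\leq\M_{t_l}(L_l)+\M_{u_l}(K_{J_l}).
\end{equation}
For $l=m$, we have $L_m=0$ and $t_{m-1}=u_m$, so the right-hand side of Eq.~\eqref{step} is $\M_{u_m}(K_{J_m})+O(\log N)$. Combining the $m$ steps yields
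\begin{equation*}
\M_{u(\alpha)}(K_I)\leq\sum_{l=1}^m\M_{u_l}(K_{J_l})+O(\log N).
\end{equation*}
Divide by $N$, let $N\to\infty$, and apply Lemma~\ref{lem:replica}.
\end{proof}

\begin{remark}
Letting all orders tend to one gives $\E_1(I)\leq\sum_l\E_1(J_l)$. By purification, the RSEI also holds for the marginal entropies of a mixed state, whenever $I$ is built from the $J_l$ by unions, intersections, and set differences.
\end{remark}

\begin{corollary}[Schmidt Rank Separation Inequality]\label{cor:rank}
Let $J_1,\ldots,J_m$ separate $I$. For arbitrary orders in $[0,1)$, Eq.~\eqref{RSEI} holds whenever $u(\alpha)\geq2+\sum_lu(\beta_l)$. In particular,
\begin{equation}\label{rank}
\E_{2/3}(I)\leq\sum_{l=1}^m\log r_{J_l}.
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:RSEI} with $\beta_m$ replaced by $\max\{\beta_m,2/3\}$. This increases $u(\beta_m)$ by at most two and does not increase $\E_{\beta_m}(J_m)$. For Eq.~\eqref{rank}, take every $\beta_l=0$.
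\end{proof}

The RSEI also applies to the weighted families of Ref.~\cite{Gha26}, for a distinguished cut of any size. Give each cut $J$ in a family $\mathcal F$ a weight $w_J\geq0$. Let $W(a,b)$ be the total weight of the cuts that split $a$ and $b$, and put $W_I\coloneqq\min_{a\in I,\,b\notin I}W(a,b)$.

\begin{corollary}[Weighted R\'enyi Cut Inequality]\label{cor:weighted}
Let $\emptyset\neq I\subsetneq[n]$ with $W_I>0$, and put $\Lambda=\ln(4|I||\bar I|)$. If $2/3\leq\beta<1$ and $\alpha\in[0,1)$ satisfy $W_I\,u(\alpha)\geq3\Lambda\,u(\beta)\sum_Jw_J$, then
\begin{equation}
\frac{W_I}{3\Lambda}\,\E_\alpha(I)\leq\sum_{J\in\mathcal F}w_J\,\E_\beta(J).
\end{equation}
\end{corollary}
\begin{proof}
Select each $J$ independently with probability $\min\{1,\Lambda w_J/W_I\}$. A given pair split by $I$ is split by no selected cut with probability at most $e^{-\Lambda}$. The selection therefore fails to separate $I$ with probability at most $1/4$.

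By Markov's inequality, the number of selected cuts exceeds $(3\Lambda/W_I)\sum_Jw_J$ with probability at most $1/3$. Likewise, their total entropy exceeds $(3\Lambda/W_I)\sum_Jw_J\E_\beta(J)$ with probability at most $1/3$. Some selection avoids all three events, and Theorem~\ref{thm:RSEI} applies to it.
\end{proof}

A Bell pair on two parties attaining $W_I$ shows that no coefficient larger than $W_I$ is possible.

\section{Examples and Applications}\label{sec:apps}

\subsection{Representative States and Sharpness}

Products of maximally entangled bonds fix the coefficients in the RSEI. Giving such a product a small amplitude fixes the condition on $\alpha$.

\begin{proposition}[Optimality]\label{prop:sharp}
Let $J_1,\ldots,J_m$ be minimal for $I$, and let $\alpha,\beta_1,\ldots,\beta_m\in[0,1)$.
\begin{enumerate}
\item[(a)] For any positive integers $D_1,\ldots,D_m$, some pure state has $\E_{\beta_l}(J_l)=\log r_{J_l}=\log D_l$ for all $l$, and $\E_\alpha(I)=\sum_l\log D_l$. Hence no coefficient on the right-hand side of Eq.~\eqref{RSEI} can be lowered.
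\item[(b)] If $u(\alpha)<\sum_lu(\beta_l)$, there are pure states with $\E_{\beta_l}(J_l)\leq(\log3)/(1-\beta_l)$ for all $l$ and with $\E_\alpha(I)$ arbitrarily large.
\end{enumerate}
\end{proposition}
\begin{proof}
By minimality, for each $l$ there are parties $a_l\in I$ and $b_l\notin I$ that are split by $J_l$ and by no other member of the family. Let $|\Omega\rangle$ be the product of maximally entangled states of rank $D_l$ on the pairs $(a_l,b_l)$, using separate tensor factors at shared parties. Its Schmidt spectrum is flat, with rank $D_l$ across $J_l$ and rank $\prod_lD_l$ across $I$. This proves (a).

For (b), add to each local space a unit vector $|\bot\rangle$ orthogonal to it. For $t>0$, take $p=2^{-t}$, $D_l=\lceil2^{t\,u(\beta_l)}\rceil$, and
\begin{equation*}
|\psi_t\rangle=\sqrt{1-p}\,|\bot\rangle^{\otimes n}+\sqrt p\,|\Omega\rangle.
\end{equation*}
The two terms have orthogonal supports on both sides of every nontrivial cut. Therefore
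\begin{equation*}
\Tr\varrho_{J_l}^{\beta_l}=(1-p)^{\beta_l}+p^{\beta_l}D_l^{1-\beta_l}\leq3,
\qquad
\Tr\varrho_I^\alpha\geq p^\alpha\prod_lD_l^{1-\alpha}.
\end{equation*}
The second estimate gives $\E_\alpha(I)\geq t\bigl(\sum_lu(\beta_l)-u(\alpha)\bigr)$, which diverges with $t$.
\end{proof}

For example, take a minimal family of $m$ cuts and a common order $\beta\in[2/3,1)$. The entropies $\E_\beta(J_l)$ then bound $\E_\alpha(I)$, uniformly in the local dimensions, exactly when
\begin{equation}
\alpha\geq\frac{m\beta}{1+(m-1)\beta}.
\end{equation}

\subsection{Tensor Networks and Approximation}

A family that splits every pair of parties separates every cut. It therefore controls matrix product state (MPS) approximations in all orderings at once.

\begin{corollary}[Approximation in Every Ordering]\label{cor:MPS}
Suppose that $J_1,\ldots,J_m$ split every pair of parties, and let $0<\varepsilon<1$. For every ordering of the parties, there is an open-boundary MPS $|\phi\rangle$ with $\|\psi-\phi\|\leq\varepsilon$ and bond dimension at most
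\begin{equation}\label{MPS-rank}
\Bigl\lceil\frac{4n^2}{\varepsilon^4}\prod_{l=1}^mr_{J_l}\Bigr\rceil.
\end{equation}
For orders in $[0,1)$ satisfying Eq.~\eqref{orders}, the same holds with bond dimension at most
\begin{equation}\label{MPS-renyi}
\Bigl\lceil\Bigl(\frac{2n}{\varepsilon^2}\Bigr)^{u(\alpha)}2^{\sum_l\E_{\beta_l}(J_l)}\Bigr\rceil.
\end{equation}
\end{corollary}
\begin{proof}
Let $p_1\geq p_2\geq\cdots$ be the eigenvalues of $\varrho_I$, and let $0<\alpha<1$. Since $Dp_D^\alpha\leq\Tr\varrho_I^\alpha$,
\begin{equation}\label{tail}
\sum_{i>D}p_i\leq p_D^{1-\alpha}\Tr\varrho_I^\alpha
\leq\Bigl(\frac{2^{\E_\alpha(I)}}{D}\Bigr)^{1/u(\alpha)}.
\end{equation}
By Ref.~\cite[Lemma~1]{VC06}, some MPS of bond dimension $D$ has squared error at most twice the sum of these tails over the $n-1$ prefixes $I$. Corollary~\ref{cor:rank} makes each tail at most $\varepsilon^2/(2n)$ for the value of $D$ in Eq.~\eqref{MPS-rank}. Theorem~\ref{thm:RSEI} does the same for Eq.~\eqref{MPS-renyi}.
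\end{proof}

Only $m=\lceil\log n\rceil$ cuts are needed. Label the parties by distinct binary strings, and let $J_l$ contain those whose $l$th digit is one. If these cuts have Schmidt rank bounded by a constant, the bond dimension in Eq.~\eqref{MPS-rank} is polynomial in $n$ and $1/\varepsilon$.

The product of the ranks cannot be avoided. For $n=2^m$, the digit cuts are minimal for the set $I$ of strings with even digit sum. In an ordering that lists $I$ first, the state $|\Omega\rangle$ of Proposition~\ref{prop:sharp} requires bond dimension at least $(1-\varepsilon^2)\prod_lr_{J_l}$.

\subsection{Partial Transposition and Negativity}

The operator Schmidt rank of a matrix $F$ on a bipartite space is the least $r$ for which $F=\sum_{k=1}^rX_k\otimes Y_k$. Its partial transpose is $F^\Gamma=\sum_kX_k\otimes Y_k^{\mathsf T}$. We write $\|F\|_p$ for the $\ell_p$ norm of the singular values, which is a quasi-norm when $p<1$.

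\begin{corollary}[Schatten Norms under Partial Transposition]\label{cor:schatten}
If $F\neq0$ has operator Schmidt rank $r$, then
\begin{equation}\label{schatten}
\|F^\Gamma\|_p\leq r^{|1/2-1/p|}\,\|F\|_p,\qquad0<p\leq\infty.
\end{equation}
The factor is attained whenever $r$ is a perfect square. In particular, a density operator $\varrho$ of operator Schmidt rank $r$ has logarithmic negativity $\log\|\varrho^\Gamma\|_1\leq\frac12\log r$.
\end{corollary}
\begin{proof}
The case $p=2$ is an identity. Otherwise, normalize $\|F\|_2=1$ and regard $F$ as a pure state of four parties. Parties $1,2$ are its row indices, and parties $3,4$ are the corresponding column indices. For $I=\{1,2\}$ and $J=\{2,4\}$, we have $r_J=r$ and
\begin{equation*}
\log\|F\|_p=\Bigl(\frac1p-\frac12\Bigr)\E_{p/2}(I),
\qquad
\log\|F^\Gamma\|_p=\Bigl(\frac1p-\frac12\Bigr)\E_{p/2}(I\triangle J).
\end{equation*}
Equation~\eqref{lipschitz} gives Eq.~\eqref{schatten}.

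If $F$ is the projector onto a maximally entangled state in $\mathbb C^d\otimes\mathbb C^d$, then $r=d^2$, and $F^\Gamma$ has $d^2$ singular values equal to $1/d$. This gives equality for $p\leq2$. Exchanging $F$ and $F^\Gamma$ gives equality for $p\geq2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

A separating family of cuts bounds the R\'enyi entanglement across a distinguished cut with unit coefficients, however the cuts cross. For orders below one, with at least one $\beta_l\geq2/3$, it suffices that $\alpha/(1-\alpha)$ be at least the sum of the $\beta_l/(1-\beta_l)$. For minimal families this condition is also necessary. The inequality gives bond-dimension bounds for approximate matrix product representations in every ordering of the parties.

Three questions are not settled here. The first is whether the threshold $2/3$ is needed. It enters through the restriction $s\leq1$ in Eq.~\eqref{exp-SSA}, and Corollary~\ref{cor:parity} removes it for parity families. Removing it in general would give the exact rank bound $r_I\leq\prod_lr_{J_l}$, which we do not claim. The second is the optimal coefficient for weighted families, which Corollary~\ref{cor:weighted} determines only up to a logarithmic factor and only in its range of orders. The third is whether the same product bound holds when the hypothesis controls a single truncation error at each $J_l$, rather than a R\'enyi entropy.

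\end{document}
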